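# Privacy-Constrained Correlation Distillation: A Cube-Root Law for the Guessing Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to release a given statistic $f(Y^n)$ of i.i.d. observations, with small error probability, while a correlated sequence $X^n$ remains hard to guess. Suppose $f$ takes $m$ values and $I(X^n;f(Y^n))\le e^{-\lambda}$. For a class of finite sources containing every noisy dependent binary pair, we show that once $\lambda\gg m\sqrt n$, the statistic can be released with guessing advantage $\exp(-\Omega((\lambda/(m\sqrt n))^{2/3}))$. The same bound holds for local differential privacy of the entire sequence. We then prove converses. When the mutual information is exponentially small and $m$ is fixed, the best advantage that can be guaranteed is $\exp(-\Theta(n^{1/3}))$ for every source in the class, and no guarantee survives when $m\gg\sqrt n$. For the Z-channel and fixed $m$, the exponent $(\lambda^2/n)^{1/3}$ also has the right order for sublinear $\lambda$, and $\sqrt n$ is the exact threshold.

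## I. Introduction and Preliminaries

Alice holds observations $Y^n$, obtained from a private sequence $X^n$ through a memoryless channel. Bob asks for a statistic $f(Y^n)$. Alice may answer through a random mapping, called a privacy filter, and may be wrong with small probability. Her answer $Z$ should give Bob almost no help in guessing $X^n$.

Much of the work on such tradeoffs measures privacy by $I(X^n;Z)$ [3]–[5]. Asoodeh, Diaz, Alajaji and Linder [1], [2] objected that this lacks operational meaning, and used instead the probability of correct guessing $\mathsf P_{\mathsf c}(U|V)=\sum_v\max_uP_{UV}(u,v)$. In [1] they posed the problem of maximizing $\mathsf P_{\mathsf c}(f(Y^n)|Z)$ for a given $f$ under a bound on $\mathsf P_{\mathsf c}(X^n|Z)$. It is a privacy-constrained form of correlation distillation [6], [7]. Their lower bound comes from guessing all of $Y^n$, so it does not depend on $f$. We use this problem to determine how much operational privacy a small mutual information provides.

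Let $(X_i,Y_i)$ be i.i.d. on finite alphabets, with positive marginals and $|\mathcal Y|\ge2$, and write $W=P_{Y|X}$. A *filter* with $m$ outputs is a family $G=(G_1,\dots,G_m)$ of nonnegative functions on $\mathcal Y^n$ that sum to one, where $G_z(y)=\Pr(Z=z|Y^n=y)$. It need not be memoryless. Its *guessing advantage* is

$$\mathsf A(G):=\sum_z\max_{x\in\mathcal X^n}\Pr(Z=z|X^n=x)-1.\tag{1}$$

Under every prior, $\mathsf P_{\mathsf c}(X^n|Z)\le(1+\mathsf A(G))\mathsf P_{\mathsf c}(X^n)$, with equality for the uniform prior. The quantity $\log(1+\mathsf A(G))$ is the maximal leakage [8].

The distance between two filters is $\mathsf d(F,G):=\frac12\sum_z\mathbb E|F_z(Y^n)-G_z(Y^n)|$. We identify a function $f$ with the filter $F_z=1_{\{f=z\}}$, so that $\mathsf d(f,G)=\Pr(Z\ne f(Y^n))$. Define

$$\Delta(f,\eta):=\min_{G:\ \mathsf d(f,G)\le\eta}\mathsf A(G),\qquad \Delta_n(\lambda,m,\eta):=\max_{\substack{f:\mathcal Y^n\to\{1,\dots,m\}\\ I(X^n;f(Y^n))\le e^{-\lambda}}}\Delta(f,\eta).\tag{2}$$

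Any release can be replaced by Bob's best guess of $f(Y^n)$ without increasing (1). Hence, for uniform $X$, $\Delta(f,\eta)$ is the least $\delta$ such that some $Z$ satisfies $\mathsf P_{\mathsf c}(f(Y^n)|Z)\ge1-\eta$ and $\mathsf P_{\mathsf c}(X^n|Z)\le(1+\delta)\mathsf P_{\mathsf c}(X^n)$. It is thus the inverse of the tradeoff posed in [1].

Allowing errors is essential. If $W(\cdot|a)\ne P_Y$, the indicator of the sequences typical for $W(\cdot|a)$ has exponentially small entropy, yet its advantage tends to one.

We work under two assumptions.

- **a)** Some letter $y_0$ can be produced by every input: $\kappa:=\min_aW(y_0|a)>0$.
- **b)** $X$ is not weakly independent of $Y$: the vectors $P_{X|Y}(\cdot|y)$, $y\in\mathcal Y$, are linearly independent.

Assumption b) says that no informative release is exactly independent of the private data [3]. Both assumptions hold for every dependent binary pair whose channel is not noiseless.

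We show (Theorem 1) that a filter with $I(X^n;Z)\le e^{-\lambda}$ and $\lambda\gg m\sqrt n$ is close to a filter under which *all* input sequences give nearly the same output distribution. A converse (Theorem 2) shows that the resulting bound has the right exponent. In particular, for fixed $m\ge2$ and all sufficiently small fixed $E,\eta>0$,

$$\Delta_n(En,m,\eta)=\exp\big(-\Theta(n^{1/3})\big).\tag{3}$$

We also show (Theorem 3) that for every such source, a mutual information of $e^{-n^c}$ guarantees nothing when $c$ is small, even for a single bit.

The known equivalences between mutual information and semantic security [10] or differential privacy [11] require small mutual information under all priors. Here it is small under one i.i.d. prior. In wiretap coding that gap can be closed by expurgating messages, but Alice cannot remove values of her private data.

The closest earlier idea is the approximate resilience of Dachman-Soled et al. [12]. There a Boolean function is perturbed in $L^1$ to remove its low-degree coefficients, and the perturbation is studied by duality. We use duality in the same way, for a constraint that must hold at every $x\in\mathcal X^n$. Bounding a linear program by complex analysis is familiar from population recovery [13] and from trace reconstruction [14], [15], where a cube root also appears. Our converse starts from a random code at the resolvability threshold [16], which for the Z-channel is a variant of Talagrand's random DNF [17]. The recursion behind Theorem 3 resembles hierarchical wetting models [18].

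Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $P_{XY}$ and may change from line to line.

## II. Arbitrary Filters

### A. Notation and Standard Facts

From now on $x$ and $y$ denote sequences, and $P=P_Y^{\otimes n}$. Expectations and norms of functions of $y$ refer to $P$, and those of functions of $x$ refer to $P_X^{\otimes n}$. Put $\mathsf Wg(x):=\mathbb E[g(Y^n)|X^n=x]$.

Let $g=\sum_{j=0}^ng^{=j}$ be the orthogonal (Efron–Stein) decomposition by degree [19, Ch. 8]. The total influence of $g$ is

$$\operatorname{Inf}(g):=\sum_jj\|g^{=j}\|_2^2=\sum_i\mathbb E\operatorname{Var}_{Y_i}(g).$$

Let $\rho_0$ be the smallest singular value of the one-letter operator $\mathsf W$, and let $\rho$ be the maximal correlation of $(X,Y)$. Assumption b) gives $\rho_0>0$. Assumption a) makes $P_{XY}$ indecomposable, so $\rho<1$ [6]. Tensoring a singular basis yields

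$$\sum_j\rho_0^{2j}\|g^{=j}\|_2^2\le\|\mathsf Wg\|_2^2\le\sum_j\rho^{2j}\|g^{=j}\|_2^2.\tag{4}$$

For an indecomposable source, Ahlswede and Gács [20] proved that there is $r<2$ with $\|\mathsf Wg\|_2\le\|g\|_r$ for all $n$ and $g$. Thus, for some $\gamma>0$ and every $\mathcal B\subseteq\mathcal Y^n$,

$$\|\mathsf W1_{\mathcal B}\|_2^2\le P(\mathcal B)^{1+\gamma}.\tag{5}$$

If $Z$ is the output of a filter $F$, then Pinsker's inequality and the $\chi^2$ bound relative to the uniform distribution give

$$\tfrac12\sum_z\operatorname{Var}(\mathsf WF_z)\le I(X^n;Z)\le m\sum_z\|\mathsf WF_z-\tfrac1m\|_2^2.\tag{6}$$

We also use *Markov's derivative inequality* [21]: a real polynomial of degree at most $k$, bounded by $M$ on an interval of length $L$, has derivative bounded by $2k^2M/L$ on that interval.

Finally, let $w_x(y):=W^{\otimes n}(y|x)/P(y)$, so that $\mathsf Wg(x)=\mathbb E[gw_x]$. Define the *cost* of a function $u$ by

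$$\|u\|_*:=\min\Big\{\sum_x|\phi(x)|:\ u=\sum_x\phi(x)w_x\Big\}.$$

We have $|\mathbb Eu|\le\|u\|_*$, with equality if $u$ has a representation with $\phi\ge0$. In particular $\|1\|_*=1$.

### B. Clipped Likelihood Ratios

A bounded function can have total influence of order $n$. The following lemma shows that a clipped function of moderate cost has far less.

**Lemma 1.** *Assume a). Let $\|u\|_1\le1$, and let $v$ be $u$ clipped to $[-1,1]$. Then*
$$\operatorname{Inf}(v)\le C\sqrt n\,\log^{3/2}(e+\|u\|_*).$$

*Proof.* Put $k=\lceil\log(e+\|u\|_*)\rceil$. Let $g^{(i)}(y)$ denote the value of $g$ after the $i$th letter of $y$ is replaced by $y_0$. We first show that every real $g$ with $|g|\le1$ satisfies

$$\Big|\sum_i\mathbb E[u\,(g^{(i)}-g)]\Big|\le46\,k^{3/2}\sqrt{n/\kappa}.\tag{7}$$

For $\zeta\in\mathbb C$, let $N_\zeta$ map a measure $\mu$ on $\mathcal Y$ to $(1-\zeta)\mu+\zeta\mu(\mathcal Y)\delta_{y_0}$. Consider the real polynomial

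$$h(\zeta):=\sum_yg(y)\,\big(N_\zeta^{\otimes n}(uP)\big)(y).$$

The sum in (7) is $h'(0)$. For $\zeta\in[0,1]$ the map $N_\zeta$ is a channel, so $|h(\zeta)|\le1$.

For each letter $a$, we have $N_\zeta W(\cdot|a)=(1+\zeta\omega)W(\cdot|a)$, where $\omega=1_{\{y_0\}}/W(y_0|a)-1$. Under $W(\cdot|a)$, the function $\omega$ has mean zero and variance at most $1/\kappa$. By the Cauchy–Schwarz inequality, $N_\zeta W(\cdot|a)$ has $\ell^1$ norm at most $(1+|\zeta|^2/\kappa)^{1/2}$. Therefore

$$|h(\zeta)|\le\|u\|_*\,e^{n|\zeta|^2/(2\kappa)}\qquad\text{for all }\zeta\in\mathbb C.$$

Set $R=\sqrt{2\kappa k/n}$, so that $|h|\le e^{2k}$ on the circle $|\zeta|=R$. If $R>16$, then (7) follows from the trivial bound $2n$. Otherwise, Cauchy's estimates show that the Taylor polynomial of $h$ of degree $k$ differs from $h$ on $[0,R/16]$ by at most $e^{2k}\sum_{j>k}16^{-j}\le1$. That polynomial is thus bounded by $2$ there. Markov's derivative inequality gives $|h'(0)|\le64k^2/R$, which proves (7).

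By the definition of clipping, $(v-u)(v^{(i)}-v)\ge0$ pointwise. Equivalently,

$$(v^{(i)}-v)^2\le\big((v^2)^{(i)}-v^2\big)-2u\,(v^{(i)}-v).$$

Take expectations and sum over $i$. Since $v^{(i)}$ does not depend on $y_i$, the left side is then at least $\operatorname{Inf}(v)$. The right side is bounded by applying (7) to the pairs $(1,v^2)$ and $(u,v)$. ∎

### C. The Correction Theorem

We measure the low-degree content of a filter by

$$\mathsf S(F):=\sum_z\sum_{j\ge1}\frac{\|F_z^{=j}\|_2^2}{j}.$$

**Theorem 1.** *Assume a). Let $F$ be a filter with $m$ outputs, and let $\eta\in(0,1)$ and $\ell\ge1$ satisfy*

$$m\sqrt n\,\ell^{3/2}\,\mathsf S(F)\le c\,\eta^4.\tag{8}$$

*Then there is a filter $G$ with $\mathsf d(F,G)\le\eta$ and*

$$\mathsf WG_z(x)\le(1+2e^{-\ell})\,\mathsf WG_z(x')\qquad\text{for all }z\text{ and all }x,x'\in\mathcal X^n.\tag{9}$$

*In particular, $\mathsf A(G)\le2e^{-\ell}$.*

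*If b) also holds and the output of $F$ satisfies $I(X^n;Z)\le e^{-\lambda}$ with $\lambda>0$, then $\mathsf S(F)\le C/\lambda$. Consequently, whenever $\lambda\ge C\eta^{-4}m\sqrt n$,*

$$\Delta_n(\lambda,m,\eta)\le2\exp\Big(-c\Big(\frac{\eta^4\lambda}{m\sqrt n}\Big)^{2/3}\Big).\tag{10}$$

Condition (9) is local differential privacy [9] with all of $X^n$ treated as one record. It does not involve the prior of $X^n$.

*Proof.* We first show that some filter $G$ satisfies

$$\mathsf d(F,G)+me^\ell\max_{x,z}|\mathsf WG_z(x)-\mathbb EG_z|\le\eta/2.\tag{11}$$

The second term is the maximum of $\sum_z\mathbb E[G_zu_z]$ over all families of the form

$$u_z=\sum_x\phi(x,z)(w_x-1),\qquad\sum_{x,z}|\phi(x,z)|\le me^\ell.$$

By the minimax theorem, it suffices to fix such a family and find $G$ with $\mathsf d(F,G)+\sum_z\mathbb E[G_zu_z]\le\eta/2$.

Each $u_z$ has mean zero, so subtracting $\frac1m\sum_{z'}u_{z'}$ from every $u_z$ leaves this expression unchanged. We may therefore assume

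$$\mathbb Eu_z=0,\qquad\sum_zu_z=0,\qquad\sum_z\|u_z\|_*\le4me^\ell.$$

Put $t:=-\min_zu_z\ge0$. Obtain $G$ from $F$ as follows: whenever $u_z(y)>1-t(y)$, move the mass $F_z(y)$ to an output $z'$ minimizing $u_{z'}(y)$. For this $G$ the expression is at most

$$V:=\sum_z\mathbb E\big[F_z\min\{u_z,1-t\}\big].$$

If $\mathbb Et\ge1$, then $V\le0$. So assume $\mathbb Et<1$. Since $u_z\ge-t$ and $\mathbb Eu_z=0$, we have $\|u_z\|_1\le2$.

Let $B=4/\eta$, and let $v_z$ be $u_z$ clipped to $[-B,B]$. Checking the cases $t\le B$ and $t>B$ separately gives

$$\min\{u_z,1-t\}\le v_z-(t-B)_++1_{\{t>B\}}.$$

Also $v_z\le u_z+(t-B)_+$, so $\mathbb Ev_z\le\mathbb E(t-B)_+$. Since $P(t>B)\le\eta/4$, it follows that

$$V\le\sum_z\operatorname{Cov}(F_z,v_z)+\frac\eta4\le\Big(\mathsf S(F)\sum_z\operatorname{Inf}(v_z)\Big)^{1/2}+\frac\eta4.$$

Apply Lemma 1 to each $u_z/B$, and use the concavity of $s\mapsto\log^{3/2}(e+s)$. This gives $\sum_z\operatorname{Inf}(v_z)\le CB^2m\sqrt n\,\ell^{3/2}$. Under (8) we obtain $V\le\eta/2$, which proves (11).

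Now replace the filter in (11) by $(1-\eta/2)G+\eta/(2m)$. Its distance from $F$ is at most $\eta$. Each conditional output probability is at least $\eta/(2m)$ and varies with $x$ by at most $\eta e^{-\ell}/m$. This proves (9).

For the second part, use (4), (6) and $\sum_z\|F_z\|_2^2\le1$ to get

$$\mathsf S(F)\le2e^{-\lambda}\rho_0^{-2d}+1/d\qquad\text{for every }d>0.$$

Choosing $d$ with $\rho_0^{-2d}=e^{\lambda/2}$ gives $\mathsf S(F)\le C/\lambda$. Then (8) holds with $\ell=c(\eta^4\lambda/(m\sqrt n))^{2/3}$, and (10) follows. ∎

Since $F$ may be randomized, the theorem also compares the two privacy measures for each individual $f$. If $f$ can be released with error $\eta$ and mutual information $e^{-\lambda}$, with $\lambda$ in the range of (10), then $\Delta(f,2\eta)$ obeys the bound in (10).

Assumption a) cannot simply be dropped. Let $Y$ be a fair bit, and let $X$ equal $Y$ or an erasure with probability $1/2$ each. Then b) holds, and the parity of $Y^n$ has mutual information $2^{-n}\log2$. However, every $y$ is determined by some $x$, so the parity has $\Delta(f,\eta)\ge1-2\eta$.

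## III. Extremal Functions

Let $\mathcal K$ be the convex hull of the rows of $W$. We say that the source is of *Z-type* if $P_Y(\cdot|\mathcal E)\in\mathcal K$ for some nonempty proper subset $\mathcal E\subset\mathcal Y$. The Z-channel is an example, since one of its rows is a point mass.

### A. The Converse

**Theorem 2.** *Assume a) and b). There is $\eta_0>0$, depending only on $P_{XY}$, for which the following holds. Let $1\le\lambda\le cn$ and $2\le m\le e^\lambda$. Put $\sigma=1+\lambda/\sqrt n$ if the source is of Z-type, and $\sigma=\sqrt\lambda$ otherwise. Then*

$$\Delta_n(\lambda,m,\eta_0)\ge\frac1m\exp\big(-C(1+\sigma/m)^{2/3}\big).\tag{12}$$

*If moreover $m\ge C\sigma$, then*

$$\Delta_n(\lambda,m,\eta_0)\ge c\,m/\sigma.\tag{13}$$

The function $f$ will assign random labels to thin shells around the words of a random code. A codeword then biases the output toward its own label. This alone does not prove (12): the interior of a shell has very small probability, so a filter can alter it cheaply and cancel the bias. We therefore test the filter against a signed combination of inputs that nearly vanishes on the interior. The next lemma supplies the coefficients.

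**Lemma 2.** *For each integer $\ell\ge1$ there is a nonnegative polynomial $p$ of degree less than $4\ell$, whose coefficients have absolute sum at most $81^\ell$, such that for all $v\ge0$,*
$$1\le p(e^v)\le e^{4\ell(v+\sqrt{2v})},\qquad p(e^{-v})\le\min\{1,\ \ell^{-4}(2+v^{-2})\}.$$

*Proof.* Take $p=(U_{\ell-1}/\ell)^4$, where $U_j$ is the Chebyshev polynomial of the second kind. The recurrence $U_{j+1}(w)=2wU_j(w)-U_{j-1}(w)$ shows that the coefficients of $U_j$ have absolute sum at most $3^j$.

We have $U_{\ell-1}(\cosh\theta)=\sum_{i=0}^{\ell-1}e^{(\ell-1-2i)\theta}\in[\ell,\ell e^{\ell\theta}]$ for $\theta\ge0$. If $\cosh\theta=e^v$, then $\theta=v+\log(1+\sqrt{1-e^{-2v}})\le v+\sqrt{2v}$. This gives the first pair of bounds.

The identity $U_{\ell-1}(\cos\theta)=\sin(\ell\theta)/\sin\theta$ gives $p(w)\le\min\{1,\ell^{-4}(1-w^2)^{-2}\}$ on $[0,1]$. The last bound follows from $(1-e^{-2v})^{-1}\le1+1/(2v)$. ∎

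*Proof of Theorem 2.* Put $k=\lceil C_1\lambda\rceil$, where $C_1$ is a large constant. The constants in Steps 1–4 do not depend on $C_1$. The hypothesis $1\le\lambda\le cn$ lets us assume that $k/n$ is small and $n$ is large.

*Step 1: Planted distributions.* Fix a nonempty proper subset $\mathcal E\subset\mathcal Y$. Let $q=P_Y(\mathcal E)$ and

$$P_\theta:=\theta P_Y(\cdot|\mathcal E)+(1-\theta)P_Y(\cdot|\mathcal E^c).$$

By b), the rows of $W$ span $\mathbb R^{\mathcal Y}$. Since $P_Y$ is a mixture of them with positive weights, $\mathcal K$ contains a neighborhood of $P_Y$ in the simplex. Hence there are $0<q_0<q<q_1<1$ with $P_\theta\in\mathcal K$ for all $\theta\in[q_0,q_1]$. For a source of Z-type, we take $\mathcal E$ from the definition and use $q_1=1$ instead.

Define $q_2$ by $kq_1+(n-k)q_2=nq$. Then $0<q-q_2\le Ck/n$, so $q_2\ge q_0$. For a set $S$ of $k$ coordinates, let $Q_S$ be the product distribution with factors $P_{q_1}$ on $S$ and $P_{q_2}$ off $S$. Write

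$$L_S:=Q_S/P,\qquad D:=D(Q_S\|P)\ge ck,\qquad\Lambda_S:=\log L_S-D.$$

Under $Q_S$, the variable $\Lambda_S$ is a sum of independent centered terms, and its law does not depend on $S$. Terms off $S$ have range $O(k/n)$. Terms in $S$ have range $O(1)$, and they vanish if $q_1=1$.

Let $N$ be the least positive integer such that $N^2$ is at least the sum of the squared ranges. Then $N\le C\sqrt k$ always, and $N\le C(1+k/\sqrt n)$ if $q_1=1$. Hoeffding's lemma and Chebyshev's inequality give

$$\mathbb E_{Q_S}e^{s\Lambda_S}\le e^{s^2N^2/8}\quad(s\in\mathbb R),\qquad Q_S(|\Lambda_S|<N)\ge\tfrac34.\tag{14}$$

Let $\bar L(y)$ be the average of $L_S(y)1_{\{|\Lambda_S(y)|<N\}}$ over all $S$. We claim that

$$\mathbb E\min\{\bar L,1\}\ge c.\tag{15}$$

Let $|y|$ count the letters of $y$ in $\mathcal E$, and let $\mathcal T$ be the set where $|y|$ is within $\sqrt n$ of $nq$. By symmetry, the average of $L_S(y)$ over $S$ is the ratio of the probabilities of the count $|y|$ under $Q_S$ and under $P$. The numerator is at most $C/\sqrt n$, because the count has an independent $\mathrm{Bin}(n-k,q_2)$ summand. On $\mathcal T$ the denominator is at least $c/\sqrt n$. Hence $\bar L\le C$ on $\mathcal T$.

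Under $Q_S$ the count has mean $nq$ and variance at most $n/4$, so $Q_S(\mathcal T)\ge3/4$. With (14), this gives $\mathbb E[\bar L1_{\mathcal T}]\ge1/2$, and (15) follows.

*Step 2: The code.* For each integer $\tau\in[-N,N]$, create $\lceil e^{D+\tau}\rceil$ indices $j$ with $\tau_j=\tau$. Give each index an independent uniformly random $k$-set $S_j$, and put

$$t_j:=L_{S_j}e^{-D-\tau_j},\qquad\mathcal B_j:=\{y:e^{-1}<t_j(y)\le1\}.$$

Fix $y$. Since $1_{\mathcal B_j}\ge t_j1_{\mathcal B_j}$, we have $\sum_j\Pr(y\in\mathcal B_j)\ge\bar L(y)$. So $y$ lies in some $\mathcal B_j$ with probability at least $1-e^{-\bar L(y)}$. By (15), we can fix the sets $S_j$ so that $P(\bigcup_j\mathcal B_j)\ge\beta$, where $\beta>0$ depends only on the source.

For large $C_1$ we have $D-N\ge ck$, and in particular $\lceil e^{D+\tau}\rceil\le2e^{D+\tau}$. A change of measure then shows that every function $g\ge0$ satisfies

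$$\sum_j\mathbb E[t_j\,g(t_j)]\le2\,\mathbb E_{Q_S}\sum_{\tau=-N}^Ng(e^{\Lambda_S-\tau}).\tag{16}$$

Here and below, points with $t_j=0$ contribute zero.

*Step 3: Test functions.* Set

$$b=192/\beta,\qquad\ell=\lceil8b(1+N/m)^{2/3}\rceil,\qquad s_0=b/(m\ell^2),$$

so that $4\ell s_0\le1/4$. With $p$ from Lemma 2, define

$$\varphi_j:=t_j\,p(t_j^{-s_0}),\qquad\varphi_j':=\varphi_j1_{\{t_j\le e\}},\qquad\varphi_j'':=\varphi_j1_{\{t_j>e\}}.$$

These functions are nonnegative. We claim that

$$\varphi'_j\ge e^{-1}\text{ on }\mathcal B_j,\qquad\sum_j\|\varphi_j'\|_2^2\le C,\qquad\sum_j\mathbb E\varphi_j''\le\frac{6m}b.\tag{17}$$

The first bound holds because $p\ge1$ on $[1,\infty)$.

For the second, apply (16) to $g(t)=t\,p(t^{-s_0})^21_{\{t\le e\}}$. By Lemma 2, $g\le e$ on $[1,e]$, and $g(e^{-v})\le\exp(-v/2+8\sqrt{bv})$ for $v\ge0$. The values $\Lambda_S-\tau$ are spaced one apart, so the sum is bounded by a constant.

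For the third, apply (16) to $g(t)=p(t^{-s_0})1_{\{t>e\}}$. By Lemma 2,

$$g(e^v)\le2\ell^{-4}+\min\{1,(m/(bv))^2\}.$$

The last term is decreasing and has integral $2m/b$ over $(0,\infty)$. Summing over at most $3N$ values $v>1$ spaced one apart gives at most $6N\ell^{-4}+2m/b\le3m/b$. This proves (17).

Next we bound the costs. The function $\varphi_j$ is a linear combination of powers $t_j^{1-s}$ with $0\le s\le4\ell s_0$. The measure $t_j^{1-s}P$ is a positive multiple of a product of distributions $P_\theta$ with $\theta\in[q_0,q_1]$. It is therefore a nonnegative combination of the measures $W^{\otimes n}(\cdot|x)$. By (14) and the bound $sN\le\frac12(1+N/m)^{1/3}$,

$$\|t_j^{1-s}\|_*=\mathbb Et_j^{1-s}=e^{-D-\tau_j}\,\mathbb E_{Q_S}e^{-s(\Lambda_S-\tau_j)}\le e^{\ell-D-\tau_j}.$$

The coefficient bound in Lemma 2 now gives $\|\varphi_j\|_*\le e^{6\ell-D-\tau_j}$. Since $\ell\le Ck^{1/3}$, for large $C_1$ we obtain

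$$K:=\sum_j\|\varphi_j\|_*\le6Ne^{6\ell},\qquad\sum_j(\mathbb E\varphi_j)^2\le Ke^{6\ell-D+N}\le e^{-ck}.\tag{18}$$

*Step 4: The function $f$.* Partition $\mathcal Y^n$ into the cells $\mathcal B_j\setminus\bigcup_{i<j}\mathcal B_i$ and the remaining singletons. Every cell has probability at most $e^{-ck}$, because $P(\mathcal B_j)\le e\,\mathbb Et_j\le e^{1-D+N}$.

Give every cell, including the empty ones, an independent uniform label in $\{1,\dots,m\}$. Let $f(y)$ be the label of the cell containing $y$, and let $\xi_j$ be the label of the cell indexed by $j$. Put

$$u_z:=\sum_j\big(1_{\{\xi_j=z\}}-\tfrac1m\big)\varphi_j,$$

and define $u_z'$ and $u_z''$ in the same way from $\varphi'_j$ and $\varphi''_j$. We now average over the labels. Cross terms between different cells vanish, which gives the following.

- By (5) and (6), $I(X^n;f(Y^n))$ has mean at most $m\sum_{\text{cells }\mathcal C}P(\mathcal C)^{1+\gamma}\le me^{-ck}$.
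- By (18), $(\sum_z|\mathbb Eu_z|)^2$ has mean at most $me^{-ck}$.
- By (17), $U^2:=\sum_z\|u_z'\|_2^2$ has mean at most $C$.
- By (17), $\Gamma:=\sum_z\mathbb E[1_{\{f=z\}}u_z']$ has mean at least $(1-\frac1m)\beta/e\ge\beta/6$.

Since $|\Gamma|\le U$, the Cauchy–Schwarz inequality shows that $\Gamma\ge\beta/8$ with probability at least a positive constant. Recall that $m\le e^\lambda$ and $k\ge C_1\lambda$. For large $C_1$, first-moment bounds on the other three quantities let us fix labels with

$$I(X^n;f(Y^n))\le e^{-\lambda},\qquad\sum_z|\mathbb Eu_z|\le\frac\beta{32},\qquad U\le C_2,\qquad\Gamma\ge\frac\beta8,\tag{19}$$

where $C_2$ depends only on the source.

*Step 5: The advantage.* Choose $\eta_0>0$ with $C_2\sqrt{2\eta_0}\le\beta/32$, and let $G$ be any filter with $\mathsf d(f,G)\le\eta_0$. Then $\sum_z\|G_z-1_{\{f=z\}}\|_2^2\le2\eta_0$. Also $u_z''\ge-\frac1m\sum_j\varphi_j''$ for every $z$. By (17) and (19),

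$$\sum_z\mathbb E[G_zu_z]\ge\Gamma-U\sqrt{2\eta_0}-\frac6b\ge\frac\beta{16}.\tag{20}$$

On the other hand, write $\varphi_j=\sum_x\phi_j(x)w_x$ with $\sum_x|\phi_j(x)|=\|\varphi_j\|_*$. Put $\mu_z=\max_x\mathsf WG_z(x)\le1$ and $r_z(x)=\mu_z-\mathsf WG_z(x)\ge0$. For every $x$ we have $\sum_zr_z(x)=\mathsf A(G)$. Hence

$$\sum_z\mathbb E[G_zu_z]=\sum_z\mu_z\,\mathbb Eu_z+\sum_{j,x}\phi_j(x)\Big(\frac{\mathsf A(G)}m-r_{\xi_j}(x)\Big)\le\frac\beta{32}+K\,\mathsf A(G).\tag{21}$$

Thus $\mathsf A(G)\ge\beta/(32K)$. Since $K\le6Ne^{6\ell}\le6me^{7\ell}$ and $N\le C\sigma$, this proves (12).

Finally, suppose $m\ge bN$, and repeat Steps 3–5 with $p\equiv1$. The first two bounds in (17) still hold, and (16) gives $\sum_j\mathbb E\varphi_j''\le6N\le6m/b$. Now $\varphi_j=t_j$, so we may take $\phi_j\ge0$, and $K\le6N$. The last term in (21) therefore improves to $K\mathsf A(G)/m$. It follows that $\mathsf A(G)\ge\beta m/(192N)$, which proves (13). ∎

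### B. A Polynomial Threshold for Every Source

For sources not of Z-type, the bound (12) does not involve $n$. This leaves open whether a mutual information tending to zero, or a polynomially small one, might suffice for Boolean functions. The next theorem rules this out.

**Theorem 3.** *Assume a) and b). There is $c>0$ such that $\Delta_n(n^c,2,c)\ge c$ for all sufficiently large $n$.*

*Proof.* Choose a letter $a$ with $W(\cdot|a)\ne P_Y$. Put

$$u_0=W(\cdot|a)/P_Y,\qquad\chi=\operatorname{Var}(u_0),\qquad B=\max\{\mathbb Eu_0^3,\ e^{3\chi+1}\}.$$

Fix an integer $M\ge B^2$, and define $\varepsilon>0$ by $(1+\varepsilon^2\chi)^M=1+\chi$. Then $M\varepsilon^2\le1$. On $M$ disjoint blocks $y_{[1]},\dots,y_{[M]}$ of length $M^j$, set

$$u_{j+1}(y):=\prod_{i=1}^M\big(1-\varepsilon+\varepsilon u_j(y_{[i]})\big).$$

Each $u_j$ is a convex combination of the functions $w_x$, with mean one and variance $\chi$. By induction, $\mathbb Eu_{j+1}^3\le(1+3\varepsilon^2\chi+\varepsilon^3B)^M\le B$. The Cauchy–Schwarz inequality then gives $\|u_j-1\|_1\ge\beta:=\chi^2/(B+1)$.

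Let $T_\theta g=\sum_i\theta^ig^{=i}$ be the noise operator, which is an $L^1$ contraction for $\theta\in[0,1]$. The variance of $T_\theta u_j$ is the $j$th iterate of $\Phi(s)=(1+\varepsilon^2s)^M-1$, started at $\theta^2\chi$. The map $\Phi$ is strictly convex and fixes $0$ and $\chi$.

Put $s_1=\min\{\beta^2/4,\chi/2\}$. By convexity, $\Phi(s)\le s$ on $[0,\chi]$, and there is $\nu>1$ with $\chi-\Phi(s)\ge\nu(\chi-s)$ on $[s_1,\chi]$. For $\theta=1-\nu^{-j}$, the $j$th iterate is therefore at most $s_1$. Hence

$$\|u_j-T_\theta u_j\|_1\ge\beta/2.\tag{22}$$

Take $j=\lfloor\log_Mn\rfloor$, and regard $u=u_j$ as a function of $n$ letters. Suppose $h$ has degree at most $d$ and $\|u-h\|_1\le\beta/8$, so that $\|h\|_1\le2$. Apply Markov's derivative inequality to the polynomials $\theta\mapsto\mathbb E[gT_\theta h]$ with $|g|\le1$. This gives $\|h-T_\theta h\|_1\le4d^2\nu^{-j}$. By (22), we must have $d^2\ge\beta\nu^j/16$.

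So for a small constant $c_1>0$ and large $n$, no such $h$ exists with $d=\lfloor n^{c_1}\rfloor$. By $L^1$–$L^\infty$ duality, there is a function $g$ with $|g|\le1$, orthogonal to all functions of degree at most $d$, such that $\mathbb E[gu]\ge\beta/8$. By (4), $\|\mathsf Wg\|_2\le\rho^d$.

Choose independent signs $f(y)\in\{-1,1\}$ with means $g(y)$. The mean of $\|\mathsf W(f-g)\|_2^2$ is at most $\max_yP(y)^\gamma$, by (5). The mean of $(\mathbb E[(f-g)(u-1)])^2$ is at most $\chi\max_yP(y)$. Both are exponentially small in $n$. Using (6) and $\mathbb Eg=0$, we can therefore fix $f$ with

$$I(X^n;f(Y^n))\le\|\mathsf Wf\|_2^2\le e^{-cd},\qquad\mathbb E[f(u-1)]\ge\beta/10.$$

Let $\mathsf d(f,G)\le\eta$, and put $\bar g=G_1-G_{-1}$, so that $\|\bar g-f\|_2\le2\sqrt\eta$. Both $u$ and $1$ are convex combinations of the $w_x$. Hence

$$2\mathsf A(G)=\max_x\mathsf W\bar g(x)-\min_x\mathsf W\bar g(x)\ge\mathbb E[\bar g(u-1)]\ge\beta/10-2\sqrt{\eta\chi}.$$

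The right side is a positive constant when $\eta$ is small. ∎

## IV. Exponential Case and Binary Case

When $\lambda$ is proportional to $n$, the parameter $\sigma$ in Theorem 2 has order $\sqrt n$ for every source. Comparing (10), (12) and (13) gives the following.

**Corollary 1.** *Assume a) and b). Fix $\eta\in(0,\eta_0]$ and a sufficiently small $E>0$.*

- *For fixed $m\ge2$, $\ \Delta_n(En,m,\eta)=\exp(-\Theta(n^{1/3}))$.*
- *If $m=o(\sqrt n)$, then $\Delta_n(En,m,\eta)\to0$.*
- *If $C\sqrt n\le m\le e^{En}$, then $\Delta_n(En,m,\eta)\ge cm/\sqrt n$ for all large $n$.*

Thus an exponentially small mutual information can always be turned into a guessing guarantee for releases of up to about $\frac12\log_2n$ bits, and not for longer ones. For some longer statistics, every accurate release has maximal leakage equal to all but $\frac12\log_2n+O(1)$ of their bits.

For the Z-channel, the bounds also match when $\lambda$ is sublinear.

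**Corollary 2.** *Let $P_{Y|X}$ be a Z-channel with crossover probability in $(0,1)$, or more generally let the source be of Z-type and satisfy a) and b). Fix $m\ge2$ and $\eta\in(0,\eta_0]$, and let $\max\{1,\log m\}\le\lambda_n\le cn$. Then $\Delta_n(\lambda_n,m,\eta)\to0$ if and only if $\lambda_n/\sqrt n\to\infty$. In that case,*
$$\Delta_n(\lambda_n,m,\eta)=\exp\Big(-\Theta\big((\lambda_n^2/n)^{1/3}\big)\Big).$$

Corollary 1 applies to the binary symmetric model of [1] with any crossover probability in $(0,\frac12)$. For that model our bounds do not match when $\lambda=o(n)$. Theorems 1 and 3 place the threshold for Boolean functions between $n^c$ and $\sqrt n$, and we have not determined its exponent. The filter in Theorem 1 comes from a linear program of exponential size, and we do not give an efficient construction.
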